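\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\mathfrak{d}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]

\title{Gradient Descent Provably Fits Noisy Labels\\ on Arbitrary Inputs with Subquadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on the first layer of a wide two-layer ReLU network reaches zero training loss on any $n$ non-parallel inputs. Du, Zhai, P\'oczos and Singh proved this at width $n^6/\lambda_0^4$, where $\lambda_0$ is the least eigenvalue of the limiting Gram matrix, and later work lowered the width to $n^4/\lambda_0^4$. We prove the same linear rate at width $\widetilde O(n^{5/3}/\lambda_0^4+nB/\lambda_0^3)$, where $B$ is the squared kernel norm of the \emph{mean} of the initial residual. Label noise does not contribute to $B$. With balanced output signs, or with a bias coordinate, width $\widetilde O(n^{5/3}/\lambda_0^4)$ therefore suffices on \emph{every} set of inputs, both for random labels and for noisy values of a target of bounded kernel norm.

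The proof compares training with a moving reference network. The neurons of this network stay nearly Gaussian, and its predictions follow the linearized dynamics. A count of the activation patterns near a Gaussian point, valid for every hyperplane arrangement, shows that gradient descent stays close to it.
\end{abstract}

\section{Introduction}

Neural networks trained by gradient methods can fit labels that are pure noise, and they do so on real inputs, which are strongly correlated \citep{zhang}. For two-layer ReLU networks, \citet{du} proved that enough over-parameterization guarantees this. Their bound on the width, like its later improvements, treats the labels as an arbitrary bounded vector. Widths below $n^2$ have been obtained by assuming that the inputs are random or well spread. In this paper the inputs remain arbitrary, and we use the structure of the labels instead.

We study the network and the loss of \citet{du},
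\begin{align}
f(W,a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad
L(W)=\frac12\sum_{i=1}^n\big(f(W,a,x_i)-y_i\big)^2,
\end{align}
where $x_i,w_r\in\R^d$ and $\sigma(s)=\max\{s,0\}$. The signs $a_r\in\{-1,1\}$ are fixed, and the $w_r(0)$ are independent $N(0,I)$ vectors. Let $u(W)\in\R^n$ be the vector of predictions. Let $\phi(w)$ be the $n\times d$ matrix with rows $\I\{x_i^\top w\ge0\}x_i^\top$, and put
\[
J(W)=m^{-1/2}\big[a_1\phi(w_1),\ldots,a_m\phi(w_m)\big],\qquad
H=\E_{w\sim N(0,I)}\big[\phi(w)\phi(w)^\top\big].
\]
The matrix $H$ is the matrix $H^\infty$ of \citet{du}, and $\lambda_0$ denotes its least eigenvalue. Gradient descent is the iteration
\begin{align}
W(k+1)=W(k)+\eta J(W(k))^\top\big(y-u(W(k))\big).\label{eq:gd}
\end{align}

The labels may be random or deterministic. Define
\begin{align}
\mu=\E\big[y-u(W(0))\big],\qquad B=\mu^\top H^{-1}\mu .\label{eq:B}
\end{align}
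We prove that the loss after $k$ steps is at most $(1-\eta\lambda_0/2)^k$ times the initial loss once
\[
m=\widetilde\Omega\Big(\frac{n^{5/3}}{\lambda_0^4}+\frac{nB}{\lambda_0^3}\Big).
\]
For example, $B=0$ when the labels are uniform random signs and half of the $a_r$ are positive. The theorem covers every case treated by \citet{du}. It also allows larger steps, and its dependence on the failure probability is polylogarithmic.

\paragraph{Analysis Technique Overview}
Take $\lambda_0$ constant and $B=0$, and ignore logarithms. We can control the least singular value of $J$ in a ball of radius $\sqrt{m/n}$ around a Gaussian weight matrix. Fitting noise may require the weights to travel a distance $\sqrt n$. When $m\ll n^2$ they leave this ball, so we let the ball move with them.

First, we construct a reference path $V(t)$ by transporting the Gaussian measure with a prescribed flux. Each reference neuron has a nearly Gaussian law at all times, so $J$ is well conditioned around $V(t)$. The flux is chosen so that the residual of $V(t)$ is close to the linearized residual. Second, the linearized residual is a sub-Gaussian vector, so the effects of changed activation patterns on the gradient largely cancel. We prove this uniformly over the moving ball by chaining. Third, a stability estimate shows that gradient descent remains within distance $n^{1/3}$ of $V(t)$. This is less than $\sqrt{m/n}$ when $m\gg n^{5/3}$.

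\paragraph{Notations}
We regard $W$ as a vector in $\R^{md}$. We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, and $\norm{\cdot}_F$ for the Frobenius norm. The kernel norm is $\norm v_*=(v^\top H^{-1}v)^{1/2}$. The vector $|v|$ has entries $|v_i|$, and $\one$ is the all-ones vector. The standard Gaussian measure on $\R^d$ and its density are both denoted by $\gamma$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(m/\delta)$, where $\delta$ is the failure probability.

\section{Comparison with Previous Results}

\paragraph{Arbitrary Inputs}
\citet{li} observed that few activation patterns change in a wide network, and \citet{jacot} identified the limiting kernel. \citet{du} proved linear convergence for $m=\Omega(n^6/(\lambda_0^4\delta^3))$ and $\eta=O(\lambda_0/n^2)$. \citet{wu} raised the step size to order $1/\norm H$. \citet{song} reduced the width to $\widetilde O(n^4/\lambda_0^4)$ and asked whether nearly linear width is enough. \citet{oymak} used balanced signs and obtained a width of order $n\norm X^6/\lambda_0^4$, where $X$ is the input matrix. For strongly correlated inputs $\norm X^2$ has order $n$, and this is again $n^4/\lambda_0^4$. \citet{munteanu} reached $n^2/\lambda_0^2$ by duplicating the neurons with opposite signs and changing the scaling of the network. These works are the closest to ours. None of them gives a width below $n^2$ on all inputs, even for random labels.

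\paragraph{Label-Dependent Analyses}
The quantity $y^\top H^{-1}y$ comes from \citet{arora}, who used it to bound the movement of the weights and the test error. They also described training by the linearized residual, at a width of order at least $n^7$. \citet{marreddy} derive faster rates from the alignment of the labels with the spectrum of the kernel. In these works the labels improve the rate or the test error. Here they improve the width, and only their mean enters the kernel norm.

\paragraph{Other Settings}
Smaller widths are known for special inputs. The bound of \citet{oymak} is below ours when $\norm X$ is small, and for uniformly random inputs \citet{razborov} needs $\max\{n,(n/d)^4\}$ neurons up to subpolynomial factors. \citet{nguyen} relies on training the output layer. \citet{ji} obtain polylogarithmic width for classification with a margin, where exact interpolation is not required.

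\paragraph{Origins of the Tools}
Our transport is the construction of \citet{moser}. Comparing a network with independent particles is standard in mean-field analyses \citep{mei}. The passage from random restrictions to packing numbers is due to \citet{dudley}. Expected numbers of activation regions were bounded through intersections of hyperplanes by \citet{hanin}, in input space. Near-orthogonality of the high-degree features of separated inputs is used by \citet{oymak} and \citet{karhadkar} to bound least eigenvalues.

\section{Continuous Time Analysis}\label{sec:cont}

We begin with gradient flow, where the argument is shortest. Let $\mathcal J(W)$ be the convex hull of the values that $J$ takes in every neighborhood of $W$. It contains $J(W)$. A \emph{gradient flow} is a locally absolutely continuous path such that, for almost every $t$,
\[
W'(t)=J_t^\top\big(y-u(W(t))\big)\quad\text{for some }J_t\in\mathcal J(W(t)).
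\]
Along any absolutely continuous path, $x_i^\top w_r'$ vanishes almost everywhere on the set of times where $x_i^\top w_r=0$. Hence $\frac{d}{dt}u(W(t))=J_tW'(t)$ almost everywhere, for every choice of $J_t\in\mathcal J(W(t))$.

\begin{asmp}\label{as:x}
The inputs are deterministic unit vectors, and $\lambda_0>0$.
\end{asmp}
The condition $\lambda_0>0$ holds whenever no two inputs are parallel \citep[Theorem 3.1]{du}.

\begin{asmp}\label{as:y}
The vector $y$ is independent of $W(0)$, and $\E\exp(v^\top(y-\E y))\le\exp(C_y^2\norm v^2/2)$ for a constant $C_y$ and all $v\in\R^n$.
\end{asmp}
This includes all deterministic labels. By Hoeffding's lemma it also includes all independent labels with $|y_i|\le C_y$. The next statement explains the size of $B$.

\begin{thm}\label{thm:B}
Let $\bar a=m^{-1/2}\sum_ra_r$. Then $\sqrt B\le\norm{\E y}_*+|\bar a|\,\norm\one_*/\sqrt{2\pi}$. Moreover $\norm\one_*^2\le2\pi d$, and $\norm\one_*\le2\norm c$ for any vector $c$ with $c^\top x_i=1$ for all $i$.
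\end{thm}

Our main result for gradient flow is the following.

\begin{thm}[Convergence Rate of Gradient Flow]\label{thm:gf}
There is a constant $C_0$, depending only on $C_y$, with the following property. Suppose Assumptions~\ref{as:x} and~\ref{as:y} hold. Fix $m\ge3$, signs $a\in\{-1,1\}^m$ and $\delta\in(0,1)$ such that
\begin{align}
m\ge\Big(\frac{n^{5/3}}{\lambda_0^4}+\frac{nB}{\lambda_0^3}\Big)\log^{C_0}(m/\delta).\label{eq:width}
\end{align}
Then, with probability at least $1-\delta$ over $W(0)$ and $y$, every gradient flow from $W(0)$ satisfies
\[
\norm{y-u(W(t))}^2\le e^{-\lambda_0t}\norm{y-u(W(0))}^2\qquad\text{for all }t\ge0.
\]
\end{thm}

If the signs are independent and uniform, as in \citet{du}, we condition on them. With probability $1-\delta$ we then have $|\bar a|\le\sqrt{2\log(2/\delta)}$. Theorem~\ref{thm:B} and the bound $\norm v_*^2\le\norm v^2/\lambda_0$ give the following cases of \eqref{eq:width}.

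\begin{cor}\label{cor}
Let the inputs satisfy Assumption~\ref{as:x}, and let the labels be independent and bounded by a constant.
\begin{enumerate}
\item If $\sum_ra_r=0$ and $\norm{\E y}_*^2=O(n^{2/3}/\lambda_0)$, then width $\widetilde O(n^{5/3}/\lambda_0^4)$ suffices.
\item For such labels the same width suffices with independent uniform signs, provided that $d=O(n^{2/3})$ or that the inputs have a common bias coordinate of constant size.
\item With either choice of signs and no condition on $\E y$, width $\widetilde O(n^2/\lambda_0^4)$ suffices.
\end{enumerate}
\end{cor}
The first two cases are the subject of this paper. They include uniformly random labels. They also include labels whose mean is a function of bounded norm in the reproducing kernel Hilbert space of the limiting kernel, with or without noise.

\subsection{Proof of Theorem~\ref{thm:gf}}

From now on we write $\lambda=\lambda_0$. Since $H_{ii}=1/2$, we have $\lambda\le1/2$ and $\norm H\le n$. Set
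\[
\ell=\log\frac m\delta,\qquad S^2=\frac{n^{2/3}}\lambda+B,\qquad
Q^2=\frac{m\lambda^3}{n\ell^6},\qquad T=\frac{10\ell}\lambda,\qquad \chi=\frac{nS^2}{\lambda^3m}.
\]
Here $S$ is the tracking error and $Q$ is the scale of the moving ball. Condition \eqref{eq:width} says that $\chi\le\ell^{-C_0}$, and $S^2/Q^2=\chi\ell^6$.

Unspecified constants $C,c>0$ depend only on $C_y$, and \emph{not on $C_0$}. We write $A\lesssim A'$ for $A\le C\ell^CA'$. A quantity is \emph{negligible} if its size is at most $Ce^{-c\ell^2}$. An event holds \emph{with high probability} (w.h.p.) if its complement has negligible probability. Since $n,1/\lambda,\ell,S\le m\le e^\ell$, a negligible quantity stays negligible when multiplied by a fixed power of these parameters. We choose $C_0$ last. A large $C_0$ forces $m$ and $\ell$ to be large. It therefore makes negligible probabilities smaller than $\delta$, quantities $\lesssim\chi$ smaller than any given constant, and quantities $\lesssim S$ smaller than $Q/8$.

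The centered initial residual and its linearized evolution are
\[
q=y-u(W(0))-\mu,\qquad z(t)=e^{-tH}q.
\]
All the probabilistic work is in the next lemma, which is proved in the appendix.

\begin{lem}[Reference Path]\label{lem:path}
With high probability, $\norm q\lesssim\sqrt n$ and there is a Lipschitz path $V:[0,T]\to\R^{md}$ with the following properties. Let $\mathcal B_t$ be the closed ball with center $V(t)$ and radius $Q/2$.
\begin{enumerate}
\item[(a)] $\norm{V(0)-W(0)}\lesssim S$.
\item[(b)] $\norm{y-u(V(t))-z(t)}\lesssim\sqrt\lambda\,S$ for all $t$.
\item[(c)] For all $t$ and all $W,\widehat W\in\mathcal B_t$,
\[
0.8\lambda I\preceq J(W)J(W)^\top\preceq3\norm H I,\qquad
\norm{J(W)-J(\widehat W)}\le\beta:=C\sqrt\lambda/\ell .
\]
\item[(d)] $\displaystyle\int_0^T\sup_{W\in\mathcal B_t}\norm{J(W)^\top z(t)-V'(t)}\,dt\lesssim S$.
\end{enumerate}
\end{lem}

We work on this event. Note that $\beta^2T\le C/\ell\le1/2$. Also $\norm\mu^2\le nB$, so $\norm{y-u(W(0))}^2\lesssim nS^2$. In particular the squared initial residual is at most $m$.

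Put $e(t)=y-u(W(t))$ and $\Delta(t)=W(t)-V(t)$. Suppose that $W(t)$ is in the interior of one of the balls. By (c) and convexity, the least singular value of $J_t$ is at least $\sqrt{0.8\lambda}-\beta\ge\sqrt{\lambda/2}$. Hence
\begin{align}
\frac d{dt}\norm e^2=-2\norm{J_t^\top e}^2\le-\lambda\norm e^2.\label{eq:decay}
\end{align}
It remains to show that the flow does not leave the balls.

Let $[0,t_1]\subset[0,T]$ be the largest interval on which $\norm\Delta\le Q/4$. It is nonempty by (a). Let $\widetilde J$ be the average of $J$ over the segment from $V(t)$ to $W(t)$, so that $u(W)-u(V)=\widetilde J\Delta$. Define
\[
\varrho=y-u(V)-z,\qquad \varepsilon=e-z=\varrho-\widetilde J\Delta,\qquad F=J_t^\top z-V'.
\]
Then $\Delta'=J_t^\top\varepsilon+F$. On $[0,t_1]$ we have $\norm{J_t-\widetilde J}\le\beta$, and so
\[
\langle J_t\Delta,\varepsilon\rangle
=\langle\varrho+(J_t-\widetilde J)\Delta,\varepsilon\rangle-\norm\varepsilon^2
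\le\tfrac12\big(\norm\varrho^2+\beta^2\norm\Delta^2\big).
\]
With $D=\max_{[0,t_1]}\norm\Delta$, integration gives
\[
D^2\le\norm{\Delta(0)}^2+\int_0^{t_1}\norm\varrho^2dt+\beta^2TD^2+2D\int_0^{t_1}\norm Fdt.
\]
By (a), (b) and (d), this implies $D\lesssim S$. Thus $D\le Q/8$ and $t_1=T$.

Now \eqref{eq:decay} gives $\norm{e(T)}^2\le me^{-10\ell}$. We always have $\norm{J_t}\le\sqrt n$. After time $T$, as long as the flow is in the interior of $\mathcal B_T$, it therefore travels at most $2\sqrt n\norm{e(T)}/\lambda\le1\le Q/8$. So it never reaches the boundary, and \eqref{eq:decay} holds for almost all $t\ge0$. \qed

\section{Discrete Time Analysis}\label{sec:disc}

The same reference path controls gradient descent with a constant step size.

\begin{thm}[Convergence Rate of Gradient Descent]\label{thm:gd}
Suppose the hypotheses of Theorem~\ref{thm:gf} hold, including \eqref{eq:width}, and let
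\[
0<\eta\le\frac1{3\norm H+n^{1/3}}.
\]
Then, with probability at least $1-\delta$ over $W(0)$ and $y$, the iterates \eqref{eq:gd} satisfy
\[
\norm{y-u(W(k))}^2\le\Big(1-\frac{\eta\lambda_0}2\Big)^k\norm{y-u(W(0))}^2\qquad\text{for all }k\ge0.
\]
\end{thm}
In particular $\eta=1/(4n)$ is always allowed, and Corollary~\ref{cor} applies to gradient descent.

\subsection{Proof of Theorem~\ref{thm:gd}}

We work on the event of Lemma~\ref{lem:path}. Write $e_k=y-u(W(k))$ and $J_k=J(W(k))$.

\begin{lem}\label{lem:step}
If $W(k)$ and $W(k+1)$ lie in a common ball $\mathcal B_t$, then $\norm{e_{k+1}}^2\le(1-\eta\lambda/2)\norm{e_k}^2$.
\end{lem}
\begin{proof}
We have $e_{k+1}=e_k-\eta\widetilde JJ_k^\top e_k$, where $\widetilde J$ is the average of $J$ over the step. By (c), $\eta\norm{\widetilde J}^2\le1$ and $\norm{\widetilde J-J_k}\le\beta$. Also $2\beta\norm{e_k}\le\frac14\norm{J_k^\top e_k}$. Therefore
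\[
\norm{e_{k+1}}^2\le\norm{e_k}^2-\eta\norm{J_k^\top e_k}^2+2\eta\beta\norm{e_k}\norm{J_k^\top e_k}
\le(1-0.6\eta\lambda)\norm{e_k}^2.\qedhere
\]
\end{proof}

Let $K=\lfloor T/\eta\rfloor$, $t_k=k\eta$ and $\Delta_k=W(k)-V(t_k)$. For $k<K$ and $t\in[t_k,t_{k+1}]$, properties (c) and (d) give
\begin{align}
\norm{V(t)-V(t_k)}\lesssim\eta\sqrt{3\norm H}\,\norm q+S\le\sqrt\eta\,\norm q+S\lesssim S.\label{eq:Vstep}
\end{align}
The last step uses $\eta\le n^{-1/3}$. Thus $\norm{\Delta_k}\le Q/4$ implies $W(k)\in\mathcal B_t$ for all $t\in[t_k,t_{k+1}]$.

We prove by induction that $\norm{\Delta_k}\le Q/4$ for all $k\le K$. The case $k=0$ is (a). Suppose that the bound holds up to some $k<K$. Let $\bar z_k$ be the average of $z$ over $[t_k,t_{k+1}]$, and put
\[
\varrho_k=y-u(V(t_k))-\bar z_k,\qquad \varepsilon_k=e_k-\bar z_k,\qquad
F_k=\int_{t_k}^{t_{k+1}}\big(J_k^\top z(t)-V'(t)\big)dt.
\]
Then $\Delta_{k+1}=\Delta_k+\eta J_k^\top\varepsilon_k+F_k$. Also $\varepsilon_k=\varrho_k-\widetilde J\Delta_k$, where $\widetilde J$ now averages $J$ between $V(t_k)$ and $W(k)$. Since $\eta\norm{J_k}^2\le1$,
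\begin{align*}
\norm{\Delta_k+\eta J_k^\top\varepsilon_k}^2
&\le\norm{\Delta_k}^2+2\eta\langle\varrho_k+(J_k-\widetilde J)\Delta_k,\varepsilon_k\rangle-\eta\norm{\varepsilon_k}^2\\
&\le(1+2\eta\beta^2)\norm{\Delta_k}^2+2\eta\norm{\varrho_k}^2.
\end{align*}
The same holds at all earlier steps. Iterating, with the triangle inequality in $\R^2$, we obtain
\begin{align}
\norm{\Delta_{k+1}}\le e^{\beta^2T}\Big(\norm{\Delta_0}+\Big(2\eta\sum_{j\le k}\norm{\varrho_j}^2\Big)^{1/2}+\sum_{j\le k}\norm{F_j}\Big).\label{eq:rec}
\end{align}
In an eigenbasis of $H$, each coordinate of $z$ tends monotonically to zero. Hence $\sum_j\norm{z(t_j)-\bar z_j}^2\le\norm q^2$, and (b) gives
\[
\eta\sum_{j\le k}\norm{\varrho_j}^2\lesssim T\lambda S^2+\eta\norm q^2\lesssim S^2.
\]
By (a) and (d), the right side of \eqref{eq:rec} is $\lesssim S$, with constants independent of $k$. This closes the induction.

Lemma~\ref{lem:step} now applies for every $k<K$, with the ball $\mathcal B_{t_{k+1}}$. It gives $\norm{e_K}^2\le me^{-\lambda(T-1)/2}\le2m^{-4}$. If the residual has contracted at every step before some $k\ge K$, then
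\[
\norm{W(k+1)-W(K)}\le\eta\sqrt n\sum_{j=K}^k\norm{e_j}\le\frac{4\sqrt n\norm{e_K}}\lambda\le1,
\]
and the same bound holds for $W(k)$. Both points lie in $\mathcal B_{t_K}$, so the residual contracts again. \qed

\section{Conclusion and Discussion}

We have shown that subquadratic width suffices to interpolate noisy labels at the linear rate of \citet{du}, with no randomness or incoherence in the inputs. The random part of the residual costs $n^{5/3}$ neurons, and its mean is charged through the kernel norm. Two questions remain.

First, we do not claim that the exponent $5/3$ is optimal, and we do not settle the question of \citet{song} about nearly linear width. The exponent comes from the tracking error $n^{1/3}$. This error arises both in smoothing the activation and in counting patterns, so both steps would have to be improved.

Second, our bound is quadratic when $B$ has order $n$. This can happen for adversarial labels. With independent signs and no bias coordinate, it can also happen in high dimension through the constant component of the initial output. It would be useful to know for which inputs the term $nB$ is needed.

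\begin{thebibliography}{99}
\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.
\bibitem[Arora et~al.(2019)]{arora} S.~Arora, S.~Du, W.~Hu, Z.~Li and R.~Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
\bibitem[Du et~al.(2019)]{du} S.~Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019. arXiv:1810.02054.
\bibitem[Dudley(1978)]{dudley} R.~Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem[Hanin and Rolnick(2019)]{hanin} B.~Hanin and D.~Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.
\bibitem[Jacot et~al.(2018)]{jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
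\bibitem[Ji and Telgarsky(2020)]{ji} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem[Karhadkar et~al.(2024)]{karhadkar} K.~Karhadkar, M.~Murray and G.~Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.
\bibitem[Li and Liang(2018)]{li} Y.~Li and Y.~Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. NeurIPS, 2018.
\bibitem[Marreddy and Liu(2026)]{marreddy} R.~Marreddy and C.~Liu. Label-NTK alignments and a tighter convergence bound in the NTK regime. arXiv:2605.25275.
\bibitem[Mei et~al.(2019)]{mei} S.~Mei, T.~Misiakiewicz and A.~Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. COLT, 2019.
\bibitem[Moser(1965)]{moser} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 1965.
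\bibitem[Munteanu et~al.(2022)]{munteanu} A.~Munteanu, S.~Omlor, Z.~Song and D.~Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. ICML, 2022.
\bibitem[Nguyen(2021)]{nguyen} Q.~Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.
\bibitem[Oymak and Soltanolkotabi(2019)]{oymak} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem[Pajor(1985)]{pajor} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem[Pisier(1986)]{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, Springer, 1986.
\bibitem[Razborov(2022)]{razborov} A.~Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323.
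\bibitem[Song and Yang(2019)]{song} Z.~Song and X.~Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593.
\bibitem[Tropp(2012)]{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[Wu et~al.(2019)]{wu} X.~Wu, S.~Du and R.~Ward. Global convergence of adaptive gradient methods for an over-parameterized neural network. arXiv:1902.07111.
\bibitem[Zhang et~al.(2017)]{zhang} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht and O.~Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.
\end{thebibliography}

\appendix
\section{Technical Proofs for Section~\ref{sec:cont}}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The first claim follows from $\mu=\E y-\bar a\one/\sqrt{2\pi}$. Suppose that $v=\E[\phi(w)p(w)]$ for a vector field $p$. Then $\norm v_*^2=\E\langle\phi^\top H^{-1}v,p\rangle\le\norm v_*(\E\norm p^2)^{1/2}$. Both $p(w)=\sqrt{2\pi}\,w$ and $p(w)=2c$ give $v=\one$.
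\end{proof}

The rest of the appendix proves Lemma~\ref{lem:path}. Besides Gaussian concentration and the inequalities of Hoeffding and Bernstein, we use four known results.
\begin{itemize}
\item \emph{Matrix Chernoff} \citep[Theorem 1.1]{tropp}. Let $Y$ be the average of $N$ independent positive semidefinite $n\times n$ matrices of norm at most $M$, and let $0<\epsilon\le1$. If $\E Y\succeq\alpha I$, then $Y\succeq(1-\epsilon)\alpha I$ except with probability $ne^{-\epsilon^2N\alpha/(3M)}$. If $\E Y\preceq\alpha I$, then $Y\preceq(1+\epsilon)\alpha I$ with the same bound on the failure probability.
\item \emph{Maurey--Pisier} \citep[Theorem 2.2]{pisier}. If $F$ is a Lipschitz map between Euclidean spaces, $\Phi$ is convex, and $G,G'$ are independent standard Gaussians, then $\E\Phi(F(G)-\E F(G))\le\E\Phi(\frac\pi2F'(G)G')$.
\item \emph{Pajor's lemma} \citep{pajor}. A family $\mathcal F\subset\{0,1\}^I$ shatters at least $|\mathcal F|$ subsets of $I$.
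\item \emph{Continuity equation} \citep[Proposition 8.1.8]{ags}. Let a weakly continuous family of probability measures solve the continuity equation for a bounded velocity field that is locally Lipschitz in space, uniformly in time. Then the family is the image of its initial measure under the flow of that field.
\end{itemize}

\subsection{The Random Part of the Residual}

The vector $q$ depends on the initial weights. To decouple them, split the neurons into $\lceil n^{1/3}\rceil$ blocks $I_b$ of nearly equal sizes $m_b$. Then
\begin{align}
\frac{2m}{n^{1/3}}\ge m_b\ge\frac m{4n^{1/3}}\ge\frac{\ell^{C_0}n^{4/3}}{4\lambda^4}.\label{eq:mb}
\end{align}
Let $\zeta_b$ be the centered contribution of block $b$ to $u(W(0))$. Put
\[
q_b=q+\zeta_b=(y-\E y)-\sum_{b'\ne b}\zeta_{b'},\qquad z_b(t)=e^{-tH}q_b,\qquad \kappa(t)=1+t^{-1/2}.
\]
The vector $q_b$ is independent of the initial weights in block $b$. Note that $\int_0^T\kappa\,dt\lesssim1/\lambda$.

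\begin{lem}\label{lem:noise}
With high probability $\norm{\zeta_b}\lesssim n^{1/3}$ and $\norm q,\norm{q_b}\lesssim\sqrt n$ for all $b$. For fixed $b$, fixed $t>0$ and fixed nonzero matrices $A_1,\ldots,A_M$ with $n$ columns, the variable
\[
\max_{j\le M}\ \norm{A_jz_b(t)}/\norm{A_j}_F
\]
has $L^{\ell^2}$ norm $\lesssim\kappa(t)\sqrt{1+\log M}$. In particular it obeys this bound w.h.p.
\end{lem}
\begin{proof}
Each coordinate of $\zeta_b$ is a centered $\sqrt{m_b/m}$-Lipschitz function of $W(0)$, and each coordinate of $u$ is $1$-Lipschitz. Gaussian concentration and Assumption~\ref{as:y} give the first claim.

Let $Z$ be a centered vector that is sub-Gaussian with parameter $s$ in every direction. Jensen's inequality over the rows of $A$ gives $\E\exp(\norm{AZ}^2/(4s^2\norm A_F^2))\le\sqrt2$. By a union bound, $\max_j\norm{A_jZ}/\norm{A_j}_F$ has $L^{\ell^2}$ norm at most $Cs\sqrt{\ell^2+\log M}$. This handles $Z=e^{-tH}(y-\E y)$, with $s=C_y$.

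For $e^{-tH}\sum_{b'\ne b}\zeta_{b'}$, apply Maurey--Pisier to the $\ell^2$-th power of the maximum. Let $\Gamma=\norm{H^{-1/2}J(W(0))}^2$. Given $W(0)$, the resulting vector is Gaussian with covariance at most
\[
C\Gamma e^{-tH}He^{-tH}\preceq(C\Gamma/t)I.
\]
We always have $\Gamma\le n/\lambda$, and matrix Chernoff gives $\Pr(\Gamma>2)\le ne^{-m\lambda/(3n)}$. Since $m\lambda/n\ge\ell^{C_0}$, the $L^{\ell^2}$ norm of $\sqrt\Gamma$ is at most $C$. The previous paragraph, applied conditionally on $W(0)$, finishes the moment bound. The last claim is Markov's inequality.
\end{proof}

\subsection{Smoothing the Activation}

We use two frequency cutoffs, $\Omega_0=\ell/\lambda$ and $\Omega_1=n^{1/3}\ell/\lambda$. Call a pair $(i,j)$ \emph{separated} if $1-(x_i^\top x_j)^2\ge\lambda^2/9$.

\begin{lem}\label{lem:freq}
For each $i$, the pair $(i,j)$ is separated for all but at most two indices $j$. Suppose that $|f|\le C$, that $\norm\psi_{L^2(\R)}\le C$, and that the Fourier transform $\widehat\psi$ vanishes on $(-\Omega_0,\Omega_0)$. Then the matrix $A_{ij}=\E_{w\sim\gamma}[f(x_i^\top w)\psi(x_j^\top w)]$ has norm at most $2\max_{i,j}|A_{ij}|$ plus a negligible term. The same bound holds for the matrix $(x_i^\top x_jA_{ij})$.
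\end{lem}
\begin{proof}
If $x_i$ and $x_j$ make an angle $\alpha$, then $H_{ij}=(\pi-\alpha)\cos\alpha/(2\pi)$. For $i\ne j$ and $\alpha\le\pi/2$, the corresponding $2\times2$ submatrix gives $\lambda\le\frac12-H_{ij}\le\alpha$. So all angles between distinct inputs are at least $\lambda$. Hence at most one input makes an angle less than $\lambda/2$ with $-x_i$. All other $j\ne i$ have $\sin\alpha\ge\sin(\lambda/2)\ge\lambda/3$.

For a separated pair, $x_j^\top w$ is Gaussian with variance at least $\lambda^2/9$ given $x_i^\top w$. The conditional mean of $\psi(x_j^\top w)$ is therefore bounded by
\[
\int_{|\xi|\ge\ell/\lambda}|\widehat\psi(\xi)|e^{-\lambda^2\xi^2/18}d\xi,
\]
which is negligible by Cauchy--Schwarz. Both matrices are symmetric, because $x_i^\top w$ and $x_j^\top w$ are exchangeable. Their norms are thus bounded by their largest absolute row sums.
\end{proof}

For $j=0,1$ let $\theta_j(s)=\frac12+\frac1\pi\int_0^{\Omega_j}\frac{\sin(\xi s)}\xi d\xi$. The Fourier transform of $\I\{s\ge0\}-\theta_j(s)$ vanishes on $(-\Omega_j,\Omega_j)$, and
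\begin{align}
|\I\{s\ge0\}-\theta_j(s)|\le\frac C{1+\Omega_j|s|},\qquad
|\theta_j'(s)|\le\frac{C\Omega_j}{1+\Omega_j|s|}.\label{eq:theta}
\end{align}
Let $\phi_j(w)$ be the matrix with rows $\theta_j(x_i^\top w)x_i^\top$. For a vector field $p$, let $\dv p(w)=w^\top p(w)-\operatorname{div}p(w)$ be its Gaussian divergence. For $v\in\R^n$,
\begin{align}
\dv(\phi_j^\top v)(w)=\sum_iv_i\big[(x_i^\top w)\theta_j(x_i^\top w)-\theta_j'(x_i^\top w)\big].\label{eq:div}
\end{align}
The field that will fit the mean residual is $p_*=\phi_0^\top H^{-1}\mu$. Note that $\norm{H^{-1}\mu}^2\le B/\lambda$.

\begin{lem}\label{lem:smooth}
For $w\sim\gamma$ we have $\norm{\E[\phi\phi_j^\top]-H}\lesssim1/\Omega_j$ for $j=0,1$. Moreover $\E\norm{p_*}^2\lesssim B$ and $\E(\dv p_*)^2\lesssim B/\lambda^2$.
\end{lem}
\begin{proof}
By \eqref{eq:theta}, all entries of $\E[\phi(\phi-\phi_j)^\top]$ and $\E[(\phi-\phi_j)(\phi-\phi_j)^\top]$ are $\lesssim1/\Omega_j$. By Lemma~\ref{lem:freq}, so are their norms. This proves the first claim. With $v=H^{-1}\mu$, it also gives $\E\norm{p_*}^2\lesssim v^\top Hv+\norm v^2/\Omega_0\lesssim B$.

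Since $\nabla p_*$ is symmetric, Gaussian integration by parts gives $\E(\dv p_*)^2=\E\norm{p_*}^2+\E\norm{\nabla p_*}_F^2$. Let $\alpha_k$ be the coefficients of $\theta_0$ in the orthonormal Hermite basis. Let $G_k$ be the positive semidefinite matrix with entries $(x_i^\top x_j)^{k+1}$. Then
\[
\E\norm{p_*}^2=\sum_k\alpha_k^2\,v^\top G_kv,\qquad
\E\norm{\nabla p_*}_F^2=\sum_kk\alpha_k^2\,v^\top G_kv.
\]
For $k\ge\ell^2/\lambda^2$, the entries of $G_k$ at separated pairs are negligible, so $\norm{G_k}\le3$. Also $\sum_kk\alpha_k^2=\E\theta_0'(x_1^\top w)^2\le C\Omega_0$. Hence
\[
\E\norm{\nabla p_*}_F^2\le(\ell/\lambda)^2\,\E\norm{p_*}^2+C\Omega_0\norm v^2\lesssim B/\lambda^2.\qedhere
\]
\end{proof}

\subsection{Changes of the Activation Pattern}

We need two estimates on $(\phi(w+D)-\phi(w))^\top v$. The first holds for every $v$ and will control the Gram matrix. Let $\mathcal R=\{2^jQ/\sqrt m:0\le j\le\log_2m\}$, with $j$ an integer, and let $R_*=\lambda/\ell^2$.

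\begin{lem}\label{lem:all}
There are positive semidefinite matrices $P(w)$ with $\norm{P(w)}\lesssim n$ and $\E_\gamma P\preceq CR_*I$ such that, for all $w$, all $R\in\mathcal R$, all $\norm D\le R$ and all $v\in\R^n$,
\[
\norm{(\phi(w+D)-\phi(w))^\top v}^2\le2|v|^\top P(w)|v|+2n(R/R_*)^2\norm v^2.
\]
\end{lem}
\begin{proof}
The left side is at most $(\sum_i|v_i|\,\I\{|x_i^\top w|\le R\})^2\le n\norm v^2$. This settles the case $R>R_*$.

For $R\le R_*$, split $\I\{|s|\le R\}$ into its part with frequencies in $[-\Omega_0,\Omega_0]$ and a remainder $\psi_R$. The first part is bounded by $2R\Omega_0/\pi\le R/R_*$. So $|\psi_R|\le2$, and $\norm{\psi_R}_{L^2(\R)}^2\le2R$ by Plancherel. Let $\Psi_R(w)=(\psi_R(x_i^\top w))_i$. Then
\[
\sum_i|v_i|\,\I\{|x_i^\top w|\le R\}\le|v|^\top\Psi_R(w)+\sqrt n\,(R/R_*)\norm v.
\]
By Lemma~\ref{lem:freq}, $\norm{\E\Psi_R\Psi_R^\top}$ is at most $2R$ plus a negligible term. Take $P=\sum_{R\in\mathcal R,\,R\le R_*}\Psi_R\Psi_R^\top$.
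\end{proof}

The second estimate concerns the random vector $z_b(t)$ and captures the cancellation. Let $N_R(w)=\#\{i:|x_i^\top w|\le R\}$.

\begin{lem}\label{lem:chain}
Fix $b$, $t>0$ and $R>0$, and let $w\sim\gamma$ be independent of $q_b$. With high probability,
\[
\sup_{\norm D\le R}\norm{(\phi(w+D)-\phi(w))^\top z_b(t)}^2\lesssim\kappa(t)^2\big((nR)^{4/3}+N_R(w)\big).
\]
\end{lem}
\begin{proof}
Let $\mathcal F\subset\{0,1\}^n$ be the set of activation patterns that occur in the closed ball of radius $R$ around $w$.

\emph{Counting patterns.} Suppose that $\mathcal F$ shatters a set $U$ of size $j\ge1$. For any $\alpha\in\R^U$, the ball contains a point $\widehat w$ whose active indices in $U$ are exactly those with $\alpha_i\ge0$. Then $\sum_{i\in U}\alpha_ix_i^\top\widehat w\ge0$, with strict inequality if some $\alpha_i<0$. This has two consequences. The vectors $x_i$, $i\in U$, are linearly independent. Also, no hyperplane strictly separates $0$ from the image of the ball under $\widehat w\mapsto(x_i^\top\widehat w)_{i\in U}$, so this compact convex image contains $0$.

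Hence the projection of $w$ on the $j$-dimensional span of these inputs has norm at most $R$. For fixed $U$ this has probability at most $(R^2/2)^{j/2}/\Gamma(j/2+1)\le(eR^2/j)^{j/2}$, where $\Gamma$ is the Gamma function. Let $I$ contain each index independently with probability $\rho$, and put $s=(\rho nR)^{2/3}$. By Pajor's lemma,
\begin{align}
\E_w\E_I\big|\mathcal F|_I\big|
\le1+\sum_{j\ge1}\Big(\frac{e\rho n}j\Big)^j\Big(\frac{eR^2}j\Big)^{j/2}
=1+\sum_{j\ge1}\Big(\frac{es}j\Big)^{3j/2}
\le\Big(\sum_{j\ge0}\frac{(es)^j}{j!}\Big)^{3/2}\le e^{5s}.\label{eq:count}
\end{align}

\emph{Packing numbers.} Let $M(k)$ be the largest size of a subset of $\mathcal F$ with pairwise Hamming distances at least $k$. Two of its members agree on $I$ with probability at most $e^{-\rho k}$. The number of its distinct restrictions to $I$ is the sum, over its members, of the reciprocal of the number of members with the same restriction. Jensen's inequality gives
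\[
\E_I\big|\mathcal F|_I\big|\ge\frac{M(k)}{1+M(k)e^{-\rho k}}\ge\tfrac12\min\{M(k),e^{\rho k}\}.
\]
Let $k\ge k_0:=2000((nR)^{2/3}+\ell^2)$, and define $\rho$ by $\rho k=1000((nR/k)^2+\ell^2)$. Then $\rho\le1$ and $s\le\rho k/10$. By \eqref{eq:count} and Markov's inequality, with probability at least $1-e^{-\ell^2}$ over $w$ we have $\E_I|\mathcal F|_I|\le e^{5s+\ell^2}<\frac12e^{\rho k}$. On this event,
\begin{align}
\log M(k)\le1000\big((nR/k)^2+\ell^2\big).\label{eq:pack}
\end{align}
Fix a $w$ for which \eqref{eq:pack} holds at all scales $k_l=2^lk_0\le n$.

\emph{Chaining.} If $N_R(w)=0$ there is nothing to prove. Otherwise let $l_*$ be the first $l\ge0$ with $k_l>N_R(w)$. For $l<l_*$, choose a maximal $k_l$-separated subset of $\mathcal F$ as a net. At level $l_*$, the pattern of $w$ alone is a net. Link each pattern to a nearest point of net $0$, and each point of net $l$ to a nearest point of net $l+1$.

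There are at most $M(k_l)$ links from level $l$. Each changes $\phi$ by a matrix of squared Frobenius norm at most $k_{l+1}$. These matrices depend only on $w$. By Lemma~\ref{lem:noise}, w.h.p.\ each such link changes $\phi^\top z_b(t)$ by $\lesssim\kappa(t)\sqrt{k_l}\,(nR/k_l+1)$. The sum over $l<l_*$ is
\[
\lesssim\kappa(t)\big(nR/\sqrt{k_0}+\sqrt{N_R(w)}\big)\le\kappa(t)\big((nR)^{2/3}+\sqrt{N_R(w)}\big).
\]
By Lemma~\ref{lem:noise} again, all coordinates of $z_b(t)$ are $\lesssim\kappa(t)$ w.h.p. So the initial link contributes $\lesssim\kappa(t)k_0\lesssim\kappa(t)((nR)^{2/3}+1)$. Since $N_R(w)\ge1$, the lemma follows.
\end{proof}

\subsection{Construction of the Reference Path}

The path runs over $[-1,T]$. It fits $\mu$ during $[-1,0]$, and it fits $q$ afterwards. Fix a block $b$, and define
\[
p_t=\begin{cases}p_*,&-1\le t<0,\\ \phi_1^\top z_b(t),&0\le t\le T,\end{cases}\qquad
\Theta=\frac1{\sqrt m}\int_{-1}^T|\dv p_t|\,dt,\qquad h=\max\{\Theta-0.01,\,0\}.
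\]
These functions of $w$ are random only through $q_b$. For $r\in I_b$, define $g_{r,t}$ and the reference neuron $v_r$ by
\begin{align}
g_{r,t}=1+h+\frac{a_r}{\sqrt m}\int_{-1}^t\dv p_\tau\,d\tau,\qquad
v_r'(t)=\frac{a_r}{\sqrt m}\,\frac{p_t(v_r(t))}{g_{r,t}(v_r(t))},\qquad v_r(-1)=w_r(0).\label{eq:flow}
\end{align}
Let $V=(v_1,\ldots,v_m)$. The correction $h$ ensures that, everywhere,
\begin{align}
0.99\le g_{r,t}\le1.01+2h,\qquad|1-1/g_{r,t}|\le3\Theta.\label{eq:g}
\end{align}
The velocity field is therefore bounded and locally Lipschitz, and $v_r$ is well defined. Given $q_b$, the paths $v_r$ with $r\in I_b$ are independent.

Put $\Theta_*=|\dv p_*|/\sqrt m$ and
\[
\omega(w)=\frac n{\Omega_1}+\sum_i(1+\Omega_1|x_i^\top w|)^{-2}.
\]
Then $\omega\le2n$ and $\E_\gamma\omega\le Cn/\Omega_1\le C\lambda^2S^2$.

\begin{lem}\label{lem:law}
For $w\sim\gamma$ independent of $q_b$, with high probability
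\begin{align}
\Theta_*(w)^2\lesssim\chi,\qquad\Theta(w)^2\lesssim\Theta_*(w)^2+\chi\,\omega(w)/n.\label{eq:Theta}
\end{align}
With high probability over $q_b$, the integral $\int h\,d\gamma$ is negligible. For all $t$ and all $r\in I_b$, the conditional law $\nu_{r,t}$ of $v_r(t)$ given $q_b$ satisfies $\nu_{r,t}\le g_{r,t}\gamma$, and the difference has mass $\int h\,d\gamma$.
\end{lem}
\begin{proof}
With high probability $\max_i|x_i^\top w|\le\ell$. Fix such a $w$. By \eqref{eq:theta} and \eqref{eq:div}, $\Theta_*^2\lesssim(B/\lambda)n\Omega_0^2/m\lesssim\chi$. For $j=1$, the vector of brackets in \eqref{eq:div} has squared norm $\lesssim\Omega_1^2\omega(w)$. Lemma~\ref{lem:noise} and Minkowski's integral inequality show that the $L^{\ell^2}$ norm of $\Theta-\Theta_*$ over $q_b$ is
\[
\lesssim\frac{\Omega_1\sqrt{\omega(w)}}{\lambda\sqrt m}\lesssim\sqrt{\chi\,\omega(w)/n}.
\]
This proves \eqref{eq:Theta}. In particular $h(w)=0$ w.h.p. By \eqref{eq:div}, $\E\Theta^2$ is at most a fixed power of $m$. So $\E h$ is negligible by Cauchy--Schwarz, and Markov's inequality gives the claim about $\int h\,d\gamma$.

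Since $\operatorname{div}(\gamma p)=-\gamma\,\dv p$, we have
\[
\partial_t(g_{r,t}\gamma)+\operatorname{div}\big(a_r\gamma p_t/\sqrt m\big)=0.
\]
This is the continuity equation for the velocity in \eqref{eq:flow}, and the total mass is always $1+\int h\,d\gamma$. The flow therefore carries $(1+h)\gamma$ to $g_{r,t}\gamma$. It carries $\gamma$ to $\nu_{r,t}$, so the difference is the image of $h\gamma$.
\end{proof}

Call $q_b$ \emph{typical} if $\norm{q_b}\lesssim\sqrt n$ and $\int h\,d\gamma$ is negligible. This holds w.h.p.\ for all $b$. Lemma~\ref{lem:law} and \eqref{eq:g} give two transfer rules.
\begin{enumerate}
\item[(T1)] Let $q_b$ be typical, and let $f$ be bounded by a fixed power of $m$. Then $\int f\,d\nu_{r,t}=\int fg_{r,t}\,d\gamma$ up to a negligible error. If $f$ is nonnegative or positive semidefinite, this lies between $0.99\int f\,d\gamma$ and $1.01\int f\,d\gamma$, up to a negligible error.
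\item[(T2)] Suppose that a property of $(w,q_b)$ holds w.h.p.\ when $w\sim\gamma$ is independent of $q_b$. Then, for each fixed $t$, w.h.p.\ it holds for $(v_r(t),q_b)$ for all $r\in I_b$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:path}}

We first work at a fixed time. Let $\bar q=\sum_b(m_b/m)q_b$.

\begin{lem}\label{lem:fixed}
For each fixed $t\in(-1,0)$, with high probability
\begin{align}
\norm{V'(t)}\lesssim S,\qquad\norm{J(V(t))V'(t)-\mu}\lesssim\sqrt\lambda\,S.\label{eq:f0}
\end{align}
For each fixed $t\in(0,T)$, with high probability the following hold for all $W$ with $\norm{W-V(t)}\le Q$:
\begin{gather}
\norm{J(V(t))V'(t)-He^{-tH}\bar q}\lesssim\kappa(t)\lambda^{3/2}S,\label{eq:f1}\\
0.9H\preceq J(V(t))J(V(t))^\top\preceq2H,\qquad\norm{J(W)-J(V(t))}\le C\sqrt\lambda/\ell,\label{eq:f2}\\
\norm{J(W)^\top z(t)-V'(t)}\lesssim\kappa(t)\lambda S+n^{1/3}t^{-1/2}.\label{eq:f3}
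\end{gather}
All constants are independent of $t$.
\end{lem}
\begin{proof}
We omit $t$ where possible. Every concentration inequality below is applied within one block, conditionally on a typical $q_b$, and is followed by a union bound over the blocks.

\emph{The predictions.} We have $J(V)V'=\frac1m\sum_rY_r$, where $Y_r=\phi(v_r)p_t(v_r)/g_{r,t}(v_r)$. The density in (T1) cancels the denominator. So the conditional mean of $Y_r$ is $\E_\gamma[\phi p_t]$, up to a negligible error.

Let $t<0$. By Lemma~\ref{lem:smooth}, this mean differs from $\mu$ by $\lesssim\sqrt{B/\lambda}/\Omega_0\le\sqrt\lambda S$. We have $\norm{p_*}^2\le CnS^2/\lambda$ everywhere, and the conditional mean of $\norm{p_*(v_r)}^2$ is $\lesssim S^2$. Since $m_b\ge n/\lambda$, Bernstein's inequality gives $\norm{V'}^2\le\frac2m\sum_r\norm{p_*(v_r)}^2\lesssim S^2$. It also shows that each coordinate of a block average of the $Y_r$ deviates from its mean by $\lesssim S/\sqrt{m_b}$. As $n/m_b\le\lambda$, this proves \eqref{eq:f0}.

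Let $t>0$. The mean now differs from $Hz_b$ by $\lesssim\sqrt n/\Omega_1\le\lambda^{3/2}S$. By Lemma~\ref{lem:noise} and (T2), w.h.p.\ $\norm{p_t(v_r)}\lesssim\kappa\sqrt n$ for all $r$. Replace $Y_r$ by zero when this bound fails. By Markov's inequality, w.h.p.\ over $q_b$ this changes the conditional means negligibly. Hoeffding's inequality in each coordinate bounds the deviation of a block average by
\[
\lesssim\kappa n/\sqrt{m_b}\lesssim\kappa n^{1/3}\lambda^2\le\kappa\lambda^{3/2}S,
\]
where we used \eqref{eq:mb}. Averaging over the blocks gives \eqref{eq:f1}.

\emph{The Gram matrix.} Apply (T1) and matrix Chernoff to $P$ and to $H^{-1/2}\phi\phi^\top H^{-1/2}$, whose norm is at most $n/\lambda$. By \eqref{eq:mb}, w.h.p.\ every block satisfies
\begin{align}
0.9H\preceq\frac1{m_b}\sum_{r\in I_b}\phi(v_r)\phi(v_r)^\top\preceq2H,\qquad
\frac1{m_b}\sum_{r\in I_b}P(v_r)\preceq CR_*I.\label{eq:block}
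\end{align}
Given $W$ with $\norm{W-V}\le Q$, let $R_r$ be the least element of $\mathcal R$ with $R_r\ge\norm{w_r-v_r}$. Then $\frac1m\sum_rR_r^2\le5Q^2/m$. For any vectors $\xi_b\in\R^n$, Lemma~\ref{lem:all} gives
\begin{align}
\frac1m\sum_b\sum_{r\in I_b}\norm{(\phi(w_r)-\phi(v_r))^\top\xi_b}^2
\le\Big(CR_*+\frac{10nQ^2}{mR_*^2}\Big)\max_b\norm{\xi_b}^2
\le\frac{C\lambda}{\ell^2}\max_b\norm{\xi_b}^2.\label{eq:robust}
\end{align}
Taking all $\xi_b$ equal proves \eqref{eq:f2}.

\emph{The velocities.} For $r\in I_b$, the $r$-th component of $J(W)^\top z-V'$ is $a_r/\sqrt m$ times
\[
\underbrace{\phi(w_r)^\top(z-z_b)}_{E_{1r}}
+\underbrace{(\phi(w_r)-\phi(v_r))^\top z_b}_{E_{2r}}
+\underbrace{(\phi(v_r)-\phi_1(v_r))^\top z_b}_{E_{3r}}
+\underbrace{\big(1-1/g_{r,t}(v_r)\big)p_t(v_r)}_{E_{4r}}.
\]
We bound the mean square of each term over $r$. Since $z-z_b=-e^{-tH}\zeta_b$, the bounds \eqref{eq:block} and \eqref{eq:robust} give
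\[
\frac1m\sum_r\norm{E_{1r}}^2\lesssim(1/t+\lambda)\max_b\norm{\zeta_b}^2\lesssim n^{2/3}/t+\lambda^2S^2.
\]

For the other terms let $\omega_+=\omega+n\min\{\Theta_*^2,1\}\le3n$. By Lemma~\ref{lem:smooth}, $\E_\gamma\omega_+\lesssim\lambda^2S^2+nB/(\lambda^2m)\lesssim\lambda^2S^2$. By (T1), Bernstein's inequality and \eqref{eq:mb}, w.h.p.
\begin{align}
\frac1m\sum_r\omega_+(v_r)\lesssim\lambda^2S^2+\max_b\frac n{m_b}\lesssim\lambda^2S^2.\label{eq:omega}
\end{align}
Considering the cases $R\le1/\Omega_1$ and $R>1/\Omega_1$ shows that $N_R\le4\omega+n\Omega_1^2R^2$. By (T2), w.h.p.\ the bound of Lemma~\ref{lem:chain} holds at every $v_r$ and every $R\in\mathcal R$. We may thus use it with the radii $R_r$, although they depend on $W$. By Jensen's inequality and \eqref{eq:omega},
\[
\frac1m\sum_r\norm{E_{2r}}^2\lesssim\kappa^2\Big[\Big(\frac{n^2Q^2}m\Big)^{2/3}+\lambda^2S^2+\frac{n\Omega_1^2Q^2}m\Big]\lesssim\kappa^2\lambda^2S^2.
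\]
Here the first and third terms in the bracket are at most $n^{2/3}\lambda\le\lambda^2S^2$.

Finally, $\norm{\phi-\phi_1}_F^2\le C\omega$ by \eqref{eq:theta}. Lemma~\ref{lem:noise} and (T2) give $\norm{E_{3r}}^2\lesssim\kappa^2\omega(v_r)$. By \eqref{eq:g}, \eqref{eq:Theta} and (T2), $\norm{E_{4r}}^2\lesssim\kappa^2n\Theta(v_r)^2\lesssim\kappa^2\omega_+(v_r)$. Both bounds hold w.h.p.\ for all $r$. Together with \eqref{eq:omega}, they complete the proof of \eqref{eq:f3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The bound on $q$ is part of Lemma~\ref{lem:noise}. Call $t\in[-1,T]$ \emph{bad} if the conclusions of Lemma~\ref{lem:fixed} fail at $t$. By Fubini's theorem and Markov's inequality, w.h.p.\ the bad times have negligible Lebesgue measure. When all $q_b$ are typical, $\norm{V'}$ and the left sides of \eqref{eq:f0}, \eqref{eq:f1} and \eqref{eq:f3} are bounded at all times by a fixed power of $m$. So the bad times contribute negligibly to their integrals.

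Integrating the first bound in \eqref{eq:f0} gives (a). Integrating \eqref{eq:f3} gives (d), because $\int_0^T\kappa\,dt\lesssim1/\lambda$ and $n^{1/3}\sqrt T\lesssim S$.

By the chain rule, \eqref{eq:f0} and \eqref{eq:f1}, for every $t\in[0,T]$,
\[
\norm{u(V(t))-u(W(0))-\mu-(I-e^{-tH})\bar q}\lesssim\sqrt\lambda\,S.
\]
Now $y-u(W(0))=\mu+q$ and $\norm{q-\bar q}\le\max_b\norm{\zeta_b}\lesssim\sqrt\lambda\,S$. This gives (b).

For (c), fix $t\in[0,T]$, and choose a time $t'\in(0,T)$ that is not bad and is at negligible distance from $t$. Then $\norm{V(t)-V(t')}\le Q/2$, so \eqref{eq:f2} at time $t'$ applies to all of $\mathcal B_t$. For large $\ell$ it implies the bounds in (c).
\end{proof}

\end{document}
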